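\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumerate,algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\abs}{abs}

\begin{document}

\title{Conservatism of the Small-Gain Test in Plug-and-Play Decentralized Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
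\maketitle

\begin{abstract}
In this paper we study the small-gain test by which plug-and-play decentralized Model Predictive Control (MPC) admits a linear subsystem into a network. For linear local gains and symmetric polytopic state constraints, we ask by what factor the test underestimates the coupling that the tubes can tolerate. The test involves pseudo-inverses of constraint matrices, so its verdict depends on how the constraints are written. We first compute the worst-case factor exactly for any given matrices. It can be exponential in the subsystem order $n$, even for an irredundant description of a zonotope with $2n-1$ generators. We then prove that repeating some inequalities brings the factor down to $n\lambda_n+\eps$, where $\lambda_n\le\sqrt n$ is the maximal projection constant and $\eps>0$ is arbitrary. Among descriptions that depend only on the constraint set, $n\lambda_n$ is the best worst-case value. For zonotopes it is the best value when $n=2$, where it equals $8/3$, and it is within a factor $\sqrt{\pi/2}$ of the best in general. Finally, we replace the constraint matrices in the test with other locally computed matrices and reach the factor $n+\eps$. Zonotopic constraints need not be modified for this purpose, and in the worst case not even a centralized choice of the matrices goes below $n$.
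\end{abstract}

\section{Introduction}
Tube-based MPC \cite{MSR05} allows each subsystem of a large plant to treat the influence of its neighbors as a bounded disturbance. Riverso, Farina and Ferrari-Trecate \cite{RFF13} used this idea to obtain Decentralized MPC (DeMPC) with Plug-and-Play (P\&P) capabilities. Their design rests on the inequality
\begin{equation}\label{eq:alpha}
\alpha_i=\sum_{j\in\NN_i}\sum_{k=0}^\infty\|\FF_iF_i^kA_{ij}\FF_j^\flat\|_\infty<1 .
\end{equation}
Here $F_i$ is the local closed-loop matrix, $A_{ij}$ are the coupling matrices, the rows of $\FF_j$ define the state constraints of subsystem $j$, and $\flat$ denotes the pseudo-inverse. Each link contributes one number to $\alpha_i$. Inequality \eqref{eq:alpha} ensures that the tube fits in the state constraints and, through a small-gain theorem for networks \cite{DRW07}, that the plant is stable. A condition of the same type is used for state estimation in \cite{RFSF13}.

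Later work showed that \eqref{eq:alpha} is stronger than necessary. In \cite{RFF14} it is replaced by set-based conditions, which are described there as usually less conservative. Hernandez, Baldivieso and Trodden \cite{HBT16} observed that the tube inclusions alone imply collective stability. We are not aware of any bound on the gap between \eqref{eq:alpha} and these inclusions. It also seems to have gone unnoticed that $\alpha_i$ is not determined by the constraint sets: it can change when a neighbor lists one of its inequalities twice.

We therefore ask how conservative \eqref{eq:alpha} is, and how a subsystem should write its constraints. We call \emph{loss} the ratio between the largest scaling of the couplings for which the tube fits and the largest one that passes the test. For subsystems of order $n$ with symmetric polytopic state constraints, the answer has three parts.
\begin{enumerate}[(i)]
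\item For given matrices $\FF_j$, the worst-case loss is the product of two explicit geometric quantities. Removing redundant inequalities does not keep it small. For zonotopes it is unbounded already when $n=2$, and it can be exponential in $n$ with $2n-1$ generators.
\item If each subsystem chooses a description of its set, without knowing the couplings, the optimal worst-case loss is $n\lambda_n$, where $\lambda_n$ is the maximal projection constant. It is approached by repeating inequalities. Within the class of zonotopes we determine the optimal loss exactly for $n=2$, but only up to a factor $\sqrt{\pi/2}$ for $n\geq3$.
\item If the matrices in \eqref{eq:alpha} need not describe the constraints, the optimal worst-case loss is $n$. It is approached by a local rule for every shape of the sets. Zonotopic constraints stay as they are, and other sets are replaced by inscribed zonotopes.
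\end{enumerate}

Our tools come from the geometry of normed spaces. Part (ii) relies on a statement that may be of independent interest: every $n$-dimensional subspace of $\ell_\infty^N$ is the range of a \emph{weighted least-squares} projection of norm at most $\lambda(n,N)+\eps$, where $\lambda(n,N)$ is the best bound available for arbitrary projections. The closest results that we know are the bound $\sqrt n$ given by the weights of Kiefer and Wolfowitz \cite{KW60} (see \cite{KPUU24} for a recent use), and Basso's theorem that orthogonal projections are almost minimal for \emph{some} almost extremal subspaces \cite{Bas21}. We combine the formula for $\lambda(n,N)$ of Chalmers and Lewicki \cite{CL09}, which originates in \cite{KT94}, with a fixed-point argument. Part (iii) uses Lewis's method of determinant maximization \cite{Lew78,Lew79}.

Section \ref{sec:model} recalls the control scheme and states the problem. Section \ref{sec:main} contains the main results, and Section \ref{sec:pnp} their consequences for P\&P operations. Computations are discussed in Section \ref{sec:comp}, an example is given in Section \ref{sec:example}, and Section \ref{sec:concl} lists open points. Proofs are collected in the Appendices.

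\textbf{Notation.} We write $a:b$ for $\{a,\dots,b\}$, $e_l$ for the coordinate vectors, $|x|$ for the Euclidean norm and $\B$ for the unit ball of $\|\cdot\|_\infty$ in any dimension. For a matrix, $\|A\|_\infty$ is the largest absolute row sum and $A^\flat$ is the Moore--Penrose pseudo-inverse. Minkowski sums are denoted by $\oplus$, and $[\pm y]$ is the segment from $-y$ to $y$. A zonotope with generators $\xi_1,\dots,\xi_p$ is the set $\bigoplus_r[\pm\xi_r]$. A \emph{symmetric polytope} $\X$ is bounded, has nonempty interior and verifies $\X=-\X$. It is the unit ball of a norm $\|\cdot\|_\X$.

\section{Tube-based DeMPC and its local test}\label{sec:model}
The plant consists of the subsystems
\begin{equation}\label{eq:sub}
x_{[i]}^+=A_{ii}x_{[i]}+B_iu_{[i]}+\sum_{j\in\NN_i}A_{ij}x_{[j]},\qquad i\in\MM=1:M,
\end{equation}
where $\NN_i\subseteq\MM\setminus\{i\}$ is the set of neighbors of subsystem $i$. The constraints are $x_{[i]}\in\X_i\subset\R^{n_i}$ and $u_{[i]}\in\U_i$.
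\begin{assum}\label{ass:sets}
Each $\X_i$ is a symmetric polytope. Each $\U_i$ is a polytope with the origin in its interior.\hfill$\blacksquare$
\end{assum}
Assumption \ref{ass:sets} holds throughout. In \cite{RFF13} the sets $\X_i$ are zonotopes, and we will indicate which lower bounds hold in this smaller class.

A \emph{description} of $\X$ is a matrix $\FF$ such that $\X=\{x:\|\FF x\|_\infty\le1\}$. It has full column rank, and $\|x\|_\X=\|\FF x\|_\infty$. It is \emph{minimal} if no row can be removed. Every matrix used in \cite{RFF13}, where $\X=\{x:\FF x\le\mathbf 1\}$, is a description. Conversely, stacking a description on its negative gives a matrix of that form and leaves \eqref{eq:alpha} unchanged.

A gain $K_i$ is \emph{stabilizing} if $F_i=A_{ii}+B_iK_i$ is Schur. In this case the smallest tube section is the minimal robust positively invariant set
\[
\Z_i=\bigoplus_{k=0}^\infty\bigoplus_{j\in\NN_i}F_i^kA_{ij}\X_j .
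\]
The fractions of the constraints that it occupies are
\[
\gamma_i=\min\{t\ge0:\Z_i\subseteq t\X_i\},\qquad \beta_i=\min\{t\ge0:K_i\Z_i\subseteq t\U_i\}.
\]
The design problem $\PP$ of \cite{RFF13} asks for stabilizing gains such that $\gamma_i<1$ and $\beta_i<1$ for all $i$, and such that the collective matrix $\mathbf F$, with blocks $F_i$ and $A_{ij}$, is Schur. From such gains one builds MPC controllers that guarantee stability and constraint satisfaction \cite[Theorem 1]{RFF13}. The local problem $\PP_i$ that is solved instead asks for a stabilizing gain with $\alpha_i<1$ and $\beta_i<1$. We omit the accuracy parameters of the outer approximations of $\Z_i$, because strict inequalities persist when they are small.

The next Proposition is essentially contained in \cite{RFF13,HBT16}. A short proof is in Appendix \ref{app:prop}.
\begin{prop}\label{prop:basic}
For stabilizing gains one has $\gamma_i\le\alpha_i$. If $\gamma_i<1$ for all $i\in\MM$, then $\mathbf F$ is Schur.\hfill$\blacksquare$
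\end{prop}
Hence the two problems differ only in that $\gamma_i$ is replaced by $\alpha_i$. Both quantities are proportional to a common scaling of the matrices $A_{ij}$, so the loss is $\alpha_i/\gamma_i$.

\subsubsection*{Problem $\mathcal Q$}
Find the smallest $c$ such that $\alpha_i\le c\gamma_i$ for all dynamics, couplings and stabilizing gains. Then choose the matrices in \eqref{eq:alpha} so as to minimize $c$.\hfill$\blacksquare$

\section{Conservatism of the local test}\label{sec:main}
\subsection{Given descriptions}
For a symmetric polytope $\X$ with description $\FF$, define
\[
\pi(\X)=\sup\Big\{\sum_l\|y_l\|_\X:\ \bigoplus_l[\pm y_l]\subseteq\X\Big\},\qquad
\kappa(\FF)=\|\FF\FF^\flat\|_\infty ,
\]
where the supremum is over finite families. The number $\pi(\X)$ is the classical $1$-summing constant of the norm $\|\cdot\|_\X$ \cite{GG71}. It verifies $\pi(\X)\le n$ in $\R^n$, with equality for boxes. The number $\kappa(\FF)$ is the least $t$ such that $\FF^\flat\B\subseteq t\X$.

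\begin{thm}\label{thm:exact}
\begin{enumerate}[(i)]
\item For every stabilizing gain,
\[
\alpha_i\le\pi(\X_i)\,\max_{j\in\NN_i}\kappa(\FF_j)\;\gamma_i .
\]
\item Fix $\X_i$, a description $\FF$ of any symmetric polytope, and $c<\pi(\X_i)\kappa(\FF)$. There is a subsystem with $A_{ii}=0$, $B_i=I$ and finitely many neighbors, all described by $\FF$, such that $K_i=0$ gives $\gamma_i\le1$ and $\beta_i=0$, while every stabilizing gain gives $\alpha_i>c$.\hfill$\blacksquare$
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{app:exact}. By (ii), the worst-case loss cannot be recovered by retuning the gain. The minimal description of a box is a square matrix and has $\kappa=1$. The next Theorem, proved in Appendix \ref{app:minimal}, shows that other zonotopes behave very differently.

\begin{thm}\label{thm:minimal}
\begin{enumerate}[(i)]
\item Every description with $N$ rows has $\kappa\le(1+\sqrt N)/2$.
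\item Let $n\ge2$, let $k\ge2$ be even and let $\eps>0$. There is a zonotope in $\R^n$ with $k(n-1)+1$ generators whose minimal description has $k^{n-1}+n-1$ rows and
\[
\kappa\ge\frac{1+\sqrt{k^{n-1}+1}}2-\eps .
\]
\end{enumerate}
\hfill$\blacksquare$
\end{thm}
For $n=2$ the two bounds agree as $\eps\to0$, and they are unbounded in $k$. For $k=2$ the zonotope is
\begin{equation}\label{eq:roof}
\Big\{x:\ |x_l|\le1\ \ (l\in1:n-1),\quad |x_n|+\theta\sum_{l<n}|x_l|\le1\Big\}
\end{equation}
with $\theta=1/(1+\sqrt{2^{n-1}+1})$. It lies between $(1-(n-1)\theta)\B$ and $\B$. Thus an exponentially small change of a box can make the test exponentially more conservative.

\subsection{Optimal descriptions}
For an $n$-dimensional subspace $E\subseteq\R^N$, let $\lambda(E)$ be the least norm $\|Q\|_\infty$ of a projection $Q$ onto $E$. Let $\lambda(n,N)$ be the supremum of $\lambda(E)$ over such subspaces. The \emph{maximal projection constant} is $\lambda_n=\sup_N\lambda(n,N)$. We will use the formula (\cite{CL09}; see also \cite{FS17})
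\begin{equation}\label{eq:CL}
\lambda(n,N)=\max\ \sum_{r,l=1}^Nt_rt_l|P_{rl}|,
\end{equation}
where $t\in\R^N$ is nonnegative with $|t|=1$ and $P$ is an orthogonal projection of rank $n$. Applying the Cauchy--Schwarz inequality to the entries of $P$ and of $I-P$ gives
\begin{equation}\label{eq:lambdabounds}
\lambda(n,N)\le\min\{\sqrt n,\ 1+\sqrt{N-n}\}.
\end{equation}
It is known that $\lambda_2=4/3$ \cite{CL10} and $\lambda_3=(1+\sqrt5)/2$ \cite{DL23}.

The matrix $\FF\FF^\flat$ is the orthogonal projection onto the range of $\FF$, and Theorem \ref{thm:minimal} shows that its norm can far exceed $\lambda_n$. Nevertheless, the pseudo-inverse matches the worst case of the best left inverse once the rows are given suitable multiplicities.

\begin{thm}\label{thm:repeat}
Let $N\ge n\ge1$ and $\eps>0$.
\begin{enumerate}[(i)]
\item Given any description $\FF\in\R^{N\times n}$, one can repeat its rows, keeping each at least once, so that $\kappa\le\lambda(n,N)+\eps$.
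\item There is a symmetric polytope in $\R^n$ that has a description with $N$ rows, and all of whose descriptions have $\kappa\ge\lambda(n,N)-\eps$.
\item There is a zonotope in $\R^n$ all of whose descriptions have $\kappa\ge\sqrt{2n/\pi}$.
\end{enumerate}
Parts (ii) and (iii) remain true if $\FF^\flat$ is replaced by any left inverse of $\FF$.\hfill$\blacksquare$
\end{thm}
The proof is in Appendix \ref{app:repeat}. The new statement is (i), while (ii) and (iii) translate standard facts on projection constants \cite{Gru60}. Theorems \ref{thm:exact} and \ref{thm:repeat} give the following result, where for the lower bounds one takes $\X_i=\B$ and recalls that symmetric polygons are zonotopes.

\begin{cor}\label{cor:repeat}
Let the neighbors of subsystem $i$ have order $n$, and let each of them choose its description as a function of its own constraint set. The infimum of the constants $c$ for which $\alpha_i\le c\gamma_i$ can be guaranteed for all constraint sets, plants and stabilizing gains is $n_i\lambda_n$. If all state constraints are zonotopes, the infimum lies between $n_i\sqrt{2n/\pi}$ and $n_i\lambda_n$, and it equals $4n_i/3$ for $n=2$.\hfill$\blacksquare$
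\end{cor}

\subsection{Optimal test matrices}
We now keep the form of the test, but allow any matrices $\GG_i$ with $n_i$ columns and full column rank:
\begin{equation}\label{eq:alphatilde}
\tilde\alpha_i=\sum_{j\in\NN_i}\sum_{k=0}^\infty\|\GG_iF_i^kA_{ij}\GG_j^\flat\|_\infty .
\end{equation}
Let $\Y_i=\GG_i^\flat\B$, which is a zonotope, and let $\gamma_i^\Y$ be the value of $\gamma_i$ for the state constraints $\{\Y_j\}_{j\in\MM}$.

\begin{thm}\label{thm:best}
\begin{enumerate}[(i)]
\item Let $\eps>0$. There are matrices $\GG_i$, each depending only on $\X_i$ and $\eps$, such that for all plants and stabilizing gains
\[
\gamma_i^\Y\le\tilde\alpha_i\le(n_i+\eps)\gamma_i .
\]
Moreover $\Y_i\subseteq\X_i\subseteq(n_i+\eps)\Y_i$, and $\Y_i=\X_i$ if $\X_i$ is a zonotope.
\item Fix any symmetric polytope $\X\subset\R^n$ and any matrix $\GG$ with $n$ columns and full column rank. There is a subsystem that shares $\X$ and $\GG$ with its neighbors, such that $K_i=0$ is stabilizing and gives $\gamma_i\le1$, while every stabilizing gain gives $\tilde\alpha_i\ge n$.
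\item There is a plant of $n+1$ subsystems of order $n$, with $\X_i=\B$, such that the gains $K_i=0$ are stabilizing and give $\gamma_i=1$, while $\max_i\tilde\alpha_i\ge n$ for all stabilizing gains and all matrices $\GG_i$ of full column rank.\hfill$\blacksquare$
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{app:best}. For zonotopic constraints, (i) reads
\[
\gamma_i\le\tilde\alpha_i\le(n_i+\eps)\gamma_i ,
\]
so the new test certifies the original problem $\PP$. The bound on its loss does not depend on the shape of the sets, nor on the number or the order of the neighbors. By (ii), in a network of subsystems with a common set and a common test matrix, no shape allows a constant below $n$. By (iii), knowing the whole plant does not improve the worst case.

\section{Consequences for plug-and-play operations}\label{sec:pnp}
The multiplicities in Theorem \ref{thm:repeat} and the matrices in Theorem \ref{thm:best} depend on one constraint set only. A subsystem computes them once and sends them to the subsystems that it influences, called its successors. They remain valid when the network or the gains change, also if the local dynamics depends on the neighbors as in \cite[Section 5.2]{RFF13}.

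Let the sets $\X_i$ be zonotopes, and let $\tilde\PP_i$ be problem $\PP_i$ with $\alpha_i$ replaced by the quantity $\tilde\alpha_i$ of Theorem \ref{thm:best}(i). Proposition \ref{prop:basic} and Theorem \ref{thm:best} give the following.
\begin{prop}\label{prop:pnp}
Gains that solve $\tilde\PP_i$ for all $i\in\MM$ solve $\PP$. Every stabilizing gain with $(n_i+\eps)\gamma_i<1$ and $\beta_i<1$ solves $\tilde\PP_i$.\hfill$\blacksquare$
\end{prop}
As in \cite{RFF13}, plugging in a subsystem requires solving these problems for it and for its successors only. Unplugging deletes nonnegative terms from \eqref{eq:alphatilde} and shrinks the tubes, so it needs no redesign when the local dynamics is unchanged. The addition is the second statement of Proposition \ref{prop:pnp}, which guarantees acceptance under a margin that depends only on the order of the subsystem. By Theorems \ref{thm:exact} and \ref{thm:minimal}, no such margin exists for \eqref{eq:alpha} with minimal descriptions.

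\section{Computational aspects}\label{sec:comp}
\subsection{Multiplicities of the inequalities}
Rows need not be stored several times. Giving row $r$ the multiplicity $w_r$ has the same effect on \eqref{eq:alpha} as replacing $\FF^\flat$ with
\[
(\FF^TW\FF)^{-1}\FF^TW,\qquad W=\diag(w_1,\dots,w_N).
\]
Real weights can be used as well, since the proofs of Proposition \ref{prop:basic} and Theorem \ref{thm:exact} only need a left inverse of $\FF$.

The weights of Theorem \ref{thm:repeat} come from Brouwer's theorem, and we do not claim that they can be found in polynomial time. A convex alternative is to maximize $\log\det\FF^TW\FF$ over nonnegative weights with sum one. Then every row $f_r^T$ verifies $f_r^T(\FF^TW\FF)^{-1}f_r\le n$ \cite{KW60}, and the Cauchy--Schwarz inequality gives $\kappa\le\sqrt n$. This can be far from optimal. For the rows $e_1^T,\dots,e_n^T$ and $t\mathbf 1^T$, with $1/n<t<1/\sqrt n$, these weights vanish on the last row and give $\kappa=tn$, which can be arbitrarily close to $\sqrt n$. Theorem \ref{thm:repeat} and \eqref{eq:lambdabounds} give $\kappa\le2+\eps$.

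\subsection{Test matrices for zonotopes}
For a zonotope, the construction behind Theorem \ref{thm:best} is summarized in Algorithm \ref{alg}. It reverses the roles in \eqref{eq:alpha}: the pseudo-inverse is applied to a generator matrix, and no facet has to be computed.

\begin{algorithm}[!ht]
\caption{Test matrix for a zonotope}\label{alg}
\textbf{Input}: nonzero generators $\xi_1,\dots,\xi_p$ of $\X_i$\\
\textbf{Output}: matrices $\GG_i$ and $\GG_i^\flat$ in \eqref{eq:alphatilde}
\begin{enumerate}[1)]
\item Find $c_r>0$ such that $c_r=\big(\xi_r^T(\sum_l\xi_l\xi_l^T/c_l)^{-1}\xi_r\big)^{1/2}$ for $r\in1:p$.
\item Choose positive integers $m_r$ whose ratios approximate those of the $c_r$.
\item Form the matrix $V$ that contains $m_r$ copies of the column $\xi_r/m_r$, for $r\in1:p$.
\item Set $\GG_i=V^\flat$ and $\GG_i^\flat=V$.
\end{enumerate}
\end{algorithm}

The numbers $c_r$ are the $\ell_1$ Lewis weights of the generators. They are unique, and iterating the equation in step 1 converges to them geometrically \cite{CP15}. Errors in steps 1 and 2 affect only $\eps$, because $\gamma_i\le\tilde\alpha_i$ holds for all positive integers $m_r$.

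\section{Example: a ring of subsystems}\label{sec:example}
Consider a ring of subsystems of order $11$ with $A_{ii}=0$, $B_i=I$ and $A_{i,i-1}=aI$, where $a>0$. All state constraints are given by \eqref{eq:roof} with $\theta=1/32$. The gain $K_i=0$ is optimal for every test, since it leaves only the term $k=0$. It gives $\gamma_i=a$ and $\alpha_i=a\kappa(\FF)$.

The minimal description has the ten rows $e_l^T$, $l\in1:10$, and the $1024$ rows $[\sigma^T/32\ \ 1]$, $\sigma\in\{\pm1\}^{10}$. If each of the first ten rows is listed $m$ times, then $\FF^T\FF=\diag((m+1)I,1024)$. The absolute row sums of $\FF\FF^\flat$ for the two kinds of rows are
\[
\frac{m+32}{m+1}\qquad\text{and}\qquad\frac{10m}{32(m+1)}+\frac1{1024}\sum_\sigma\Big|1+\frac{\mathbf 1^T\sigma}{m+1}\Big| .
\]
Hence $\kappa=16.5$ for $m=1$ and $\kappa=1.31$ for $m=99$.

The generators are $\frac12(e_l\pm\frac1{32}e_{11})$, $l\in1:10$, and $\frac{11}{16}e_{11}$, with Lewis weights close to $0.50$ and $0.98$. Accordingly we split the last generator in two. Then $VV^T=\diag(\frac12I,\frac{247}{1024})$ and $\tilde\alpha_i=\frac{352}{247}a$. Table \ref{tab} compares the tests. The plant, the gains and the constraint sets are the same in all four cases.

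\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|}
\hline
Test & Accepted couplings\\\hline
\eqref{eq:alpha}, minimal description & $a<2/33\approx0.061$\\\hline
\eqref{eq:alpha}, ten rows listed $99$ times & $a<100/131\approx0.763$\\\hline
\eqref{eq:alphatilde}, matrix with $22$ rows & $a<247/352\approx0.702$\\\hline
Tube inclusion $\gamma_i<1$ & $a<1$\\\hline
\end{tabular}
\caption{Couplings accepted in the example.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}
We determined the worst-case conservatism of the P\&P small-gain test relative to the tube inclusion, for linear gains and symmetric polytopic state constraints. It can be exponential in the subsystem order for minimal descriptions. Its optimal value is $n\lambda_n$ for descriptions chosen from the set alone, and $n$ for free test matrices. Two points remain open: the exact constant for zonotopes in Corollary \ref{cor:repeat} when $n\ge3$, and an efficient computation of the multiplicities in Theorem \ref{thm:repeat}.

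\appendix
\section{Proof of Proposition \ref{prop:basic}}\label{app:prop}
Since $x=\FF_j^\flat\FF_jx$, we have $\X_j\subseteq\FF_j^\flat\B$. Hence every $y\in F_i^kA_{ij}\X_j$ verifies $\|y\|_{\X_i}\le\|\FF_iF_i^kA_{ij}\FF_j^\flat\|_\infty$. Summing over $j$ and $k$ gives $\gamma_i\le\alpha_i$.

Let $\gamma=\max_i\gamma_i<1$ and suppose that $\mathbf Fv=zv$ with $v\ne0$ and $|z|\ge1$. The real or the imaginary part of $z^tv$ is a nonzero solution of $\mathbf x^+=\mathbf F\mathbf x$ that is bounded for $t\le0$. Let $b>0$ be the supremum of $\|x_{[j]}(t)\|_{\X_j}$ over $j\in\MM$ and $t\le0$. As $F_i$ is Schur, for $t\le0$
\[
x_{[i]}(t)=\sum_{k=0}^\infty\sum_{j\in\NN_i}F_i^kA_{ij}x_{[j]}(t-1-k)\in b\Z_i\subseteq\gamma b\X_i .
\]
Therefore $b\le\gamma b$, a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\subsection{Proof of (i)}
Let $\bar\kappa=\max_{j\in\NN_i}\kappa(\FF_j)$. For each pair $(j,k)$ choose $d_{jk}\in\B$ at which the corresponding norm in \eqref{eq:alpha} is attained, and set $y_{jk}=F_i^kA_{ij}\FF_j^\flat d_{jk}$. Then $\alpha_i=\sum_{j,k}\|y_{jk}\|_{\X_i}$. Since $\FF_j^\flat\B\subseteq\bar\kappa\X_j$, we have $[\pm y_{jk}]\subseteq\bar\kappa F_i^kA_{ij}\X_j$. Every finite sum of these segments is thus contained in $\bar\kappa\Z_i\subseteq\bar\kappa\gamma_i\X_i$. By the definition of $\pi$, every partial sum of $\alpha_i$ is at most $\pi(\X_i)\bar\kappa\gamma_i$.

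\subsection{Proof of (ii)}
Let $\X$ be the set described by $\FF$. Choose a row $f^T$ of $\FF$ with $\|(\FF^\flat)^Tf\|_1=\kappa(\FF)$. Choose also $y_1,\dots,y_L$ with $\bigoplus_l[\pm y_l]\subseteq\X_i$ and $\kappa(\FF)\sum_l\|y_l\|_{\X_i}>c$. Give subsystem $i$ exactly $L$ neighbors, with coupling matrices $y_lf^T$.

For $K_i=0$ we have $F_i=0$ and $\beta_i=0$. Since $|f^Tx|\le1$ on $\X$, we also have $\Z_i\subseteq\bigoplus_l[\pm y_l]\subseteq\X_i$. For any stabilizing gain, the terms with $k=0$ give
\[
\alpha_i\ge\sum_l\|\FF_iy_lf^T\FF^\flat\|_\infty=\sum_l\|\FF_iy_l\|_\infty\|(\FF^\flat)^Tf\|_1>c .
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:minimal}}\label{app:minimal}
\subsection{Proof of (i)}
This is an elementary property of the orthogonal projection $P=\FF\FF^\flat$. If $P_{rr}=t$, then $\sum_{l\ne r}P_{rl}^2=t(1-t)$. Two applications of the Cauchy--Schwarz inequality, together with $(t-\frac12)^2+t(1-t)=\frac14$, give
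\[
\sum_l|P_{rl}|\le\tfrac12+\big(t-\tfrac12\big)+\sqrt{N-1}\sqrt{t(1-t)}\le\tfrac12+\tfrac12\sqrt N .
\]

\subsection{Proof of (ii)}
Set $q=k^{n-1}$, $\rho=\sqrt{q+1}$, $\theta=1/(1+\rho)$ and $\tau=1-(n-1)\theta$. We have $\tau>0$ because $(n-2)^2\le2^{n-1}<q+1$. Let $S$ be a set of $k$ distinct numbers, half of them close to $\theta$ and half close to $-\theta$. Let $\X$ be the zonotope with generators $\tau e_n$ and $(e_l-se_n)/k$, for $l\in1:n-1$ and $s\in S$. Its support function is
\[
h(y)=\tau|y_n|+\frac1k\sum_{l<n}\sum_{s\in S}|y_l-sy_n| .
\]

A vector $y\ne0$ is normal to a facet if and only if the generators orthogonal to $y$ span a hyperplane. If $y_n=0$, these generators span $e_n$ and the vectors $e_l$ with $y_l=0$. So $y$ is a facet normal exactly when it is a multiple of some $e_l$. If $y_n=1$, then $y$ is not orthogonal to $e_n$, and it is orthogonal to at most one generator for each $l$. So $y$ is a facet normal exactly when $y=(\sigma,1)$ with $\sigma\in S^{n-1}$. Since $h(e_l)=1$, the rows of the minimal description are, up to sign and order, the $n-1$ vectors $e_l$ and the $q$ vectors $(\sigma,1)/h(\sigma,1)$.

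Let the elements of $S$ tend to $\pm\theta$. Then $h(\sigma,1)\to\tau+(n-1)\theta=1$. The description tends to a matrix $\FF_0$ whose last $q$ rows are $(\pm\theta,\dots,\pm\theta,1)$, with all sign patterns equally frequent. Hence $\FF_0^T\FF_0=\diag((1+q\theta^2)I,q)$, and the absolute sum of the first row of $\FF_0\FF_0^\flat$ is
\[
\frac{1+q\theta}{1+q\theta^2}=\frac{\rho}{2\rho/(1+\rho)}=\frac{1+\rho}2 .
\]
The claim follows because $\kappa$ is continuous on matrices of full column rank. For $k=2$ one can take $S=\{\pm\theta\}$, which gives \eqref{eq:roof}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:repeat}}\label{app:repeat}
\subsection{Proof of (i)}
Let $f_1^T,\dots,f_N^T$ be the rows of $\FF$. For $w\in\R^N$ with positive entries define
\[
H_w=\sum_lw_lf_lf_l^T,\qquad s_r(w)=\sum_lw_l|f_r^TH_w^{-1}f_l| .
\]
The functions $s_r$ are continuous and invariant under positive scaling of $w$. If $w$ has integer entries, the description that contains $w_r$ copies of $f_r^T$ has $\kappa=\max_rs_r(w)$. By rational approximation, it suffices to find a positive real vector $w$ with $\max_rs_r(w)<\lambda(n,N)+\eps$.

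The matrix with entries $P_{rl}=\sqrt{w_rw_l}\,f_r^TH_w^{-1}f_l$ is an orthogonal projection of rank $n$. If $\sum_rw_r=1$, formula \eqref{eq:CL} with $t_r=\sqrt{w_r}$ yields
\begin{equation}\label{eq:average}
\sum_rw_rs_r(w)=\sum_{r,l}\sqrt{w_rw_l}\,|P_{rl}|\le\lambda(n,N).
\end{equation}
We now pass from this average to the maximum, using the map introduced by Nash \cite{Nas51}.

Choose $\eta\in(0,1)$ such that $\Lambda=\lambda(n,N)/(1-\eta)<\lambda(n,N)+\eps$. For $p$ in the probability simplex $\Delta\subset\R^N$ let $w(p)=(1-\eta)p+(\eta/N)\mathbf 1$. Since $p_r\le w_r(p)/(1-\eta)$, inequality \eqref{eq:average} gives
\begin{equation}\label{eq:walras}
\sum_rp_rs_r(w(p))\le\Lambda,\qquad\forall p\in\Delta .
\end{equation}
Define $\varphi_r(p)=\max\{0,s_r(w(p))-\Lambda\}$. The map
\[
p\mapsto\frac{p+\varphi(p)}{1+\sum_l\varphi_l(p)}
\]
is continuous from $\Delta$ to $\Delta$, so it has a fixed point $p$. There, $\varphi_r(p)=p_r\sum_l\varphi_l(p)$ for all $r$. If the last sum were positive, we would have $s_r(w(p))>\Lambda$ whenever $p_r>0$, against \eqref{eq:walras}. Hence $\varphi(p)=0$, that is, $\max_rs_r(w(p))\le\Lambda$.

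\subsection{Proof of (ii)}
Choose $\FF_0\in\R^{N\times n}$ of rank $n$ whose range $E$ has $\lambda(E)\ge\lambda(n,N)-\eps$, and let $\X$ be the set that it describes. Let $\FF$ be any description of $\X$ and $V$ any left inverse of $\FF$. The rows of $\FF$ belong to the polar of $\X$, which is the convex hull of the rows of $\FF_0$ and their negatives. Thus $\FF=C\FF_0$ with $\|C\|_\infty\le1$. The matrix $Q=\FF_0VC$ has range in $E$ and verifies $Q\FF_0=\FF_0$, so it is a projection onto $E$. Since $\|\FF_0x\|_\infty=\|\FF x\|_\infty$ for all $x$,
\[
\lambda(E)\le\|Q\|_\infty\le\|\FF_0V\|_\infty=\|\FF V\|_\infty .
\]

\subsection{Proof of (iii)}
Let $\omega$ be uniformly distributed on the unit sphere, so that $\mathrm E|\omega^Ty|=\mu|y|$ for a constant $\mu$. For a standard Gaussian vector $g$ we have $\sqrt{2/\pi}=\mu\,\mathrm E|g|<\mu\sqrt n$. Choose $\eta>0$ with $n\mu/(1+\eta)\ge\sqrt{2n/\pi}$. Approximating the expectation by a finite sum gives a zonotope $\X$ that lies between the Euclidean balls of radii $1$ and $1+\eta$.

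Let $\FF$ be a description of $\X$. Its rows verify $|f_r|\le1$. Let $V$ be a left inverse with columns $v_r$, and set $t=\|\FF V\|_\infty$. Then $V\B\subseteq t\X$, so $\sum_r|\omega^Tv_r|\le t(1+\eta)$ for every unit vector $\omega$. Averaging over $\omega$,
\[
n=\tr(V\FF)=\sum_rf_r^Tv_r\le\sum_r|v_r|\le t(1+\eta)/\mu .
\]
Hence $t\ge\sqrt{2n/\pi}$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:best}}\label{app:best}
We start with a form of Lewis's lemma \cite{Lew78,Lew79}, proved here for completeness.
\begin{lem}\label{lem:lewis}
Let $\X\subset\R^n$ be a symmetric polytope. There are an invertible matrix $T$ and nonzero vectors $v_1,\dots,v_p$ with $\bigoplus_r[\pm v_r]\subseteq\X$ such that, for $c_r=|T^{-1}v_r|$,
\begin{enumerate}[(a)]
\item $\sum_rv_rv_r^T/c_r=TT^T$;
\item $\sum_l|T^{-1}y_l|\le n$ for every finite family with $\bigoplus_l[\pm y_l]\subseteq\X$.
\end{enumerate}
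If $\X$ is a zonotope, the $v_r$ can be any given nonzero generators of $\X$.
\end{lem}
\begin{proof}
Let $\CC$ be the set of finite sums $\sum_ly_lg_l^T$ with $g_l\in\R^n$, $|g_l|\le1$ and $\bigoplus_l[\pm y_l]\subseteq\X$. If $\FF$ is a description with $N$ rows, the inclusion means $\sum_l\abs(\FF y_l)\le\mathbf 1$, with entrywise absolute values. Let $\mathcal K$ be the convex hull of the compact set
\[
\{(yg^T,\abs(\FF y)):\ \|\FF y\|_1\le N,\ |g|\le1\}.
\]
Then $\CC=\{S:(S,a)\in\mathcal K\text{ for some }a\le\mathbf 1\}$. Indeed, the coefficients of a convex combination can be absorbed in the vectors $y$. Conversely, for an admissible family one uses the coefficients $\|\FF y_l\|_1/N$, whose sum is at most one, and puts the remaining weight on $y=0$. Hence $\CC$ is compact and convex. It also contains a positive multiple of $I$.

Let $T$ maximize the determinant on $\CC$. For $S\in\CC$, differentiating $\log\det(T+t(S-T))$ at $t=0$ gives $\tr(T^{-1}S)\le n$. Choosing $g_l$ as the unit vector along $T^{-1}y_l$ proves (b). Now write $T=\sum_rv_rg_r^T$ as in the definition of $\CC$, with $v_r\ne0$. By (b),
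\[
n=\tr(T^{-1}T)=\sum_rg_r^TT^{-1}v_r\le\sum_rc_r\le n .
\]
Equality forces $g_r=T^{-1}v_r/c_r$. Therefore $TT^T=\sum_rv_r(Tg_r)^T=\sum_rv_rv_r^T/c_r$, which is (a).

If $\X=\bigoplus_r[\pm v_r]$ is a zonotope, maximize instead over the compact convex set $\{\sum_rv_rg_r^T:|g_r|\le1\}$. It contains a positive multiple of the positive definite matrix $\sum_rv_rv_r^T$. The same argument gives $\sum_rc_r=n$ and (a). If $\bigoplus_l[\pm y_l]\subseteq\X$, comparing support functions gives
\[
\sum_l|\omega^TT^{-1}y_l|\le\sum_r|\omega^TT^{-1}v_r|,\qquad\forall\omega\in\R^n .
\]
Averaging over the unit sphere proves (b).
\end{proof}

\subsection{Proof of (i)}
Fix $\X\subset\R^n$ and apply Lemma \ref{lem:lewis}. For positive integers $m_r$, let $V$ contain $m_r$ copies of the column $v_r/m_r$. By (a), $V$ has full row rank. Set $\GG=V^\flat=V^T(VV^T)^{-1}$. Then $\GG^\flat=V$ and
\[
\Y=V\B=\bigoplus_r[\pm v_r]\subseteq\X ,
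\]
with equality when $\X$ is a zonotope and the $v_r$ are its generators. The rows of $\GG$ are copies of
\[
\frac{v_r^T}{m_r}\Big(\sum_l\frac{v_lv_l^T}{m_l}\Big)^{-1},\qquad r\in1:p .
\]
This expression is continuous in the positive real vector $m$ and invariant under its scaling. By (a), at $m=c$ it equals $g_r^TT^{-1}$, where $g_r=T^{-1}v_r/c_r$ is a unit vector. We can thus choose the integers so that all rows of $\GG T$ have Euclidean norm at most $1+\eps/n$. Using also $y=V\GG y$, we get
\begin{equation}\label{eq:chain}
\|y\|_\X\le\|y\|_\Y\le\|\GG y\|_\infty\le(1+\eps/n)|T^{-1}y| ,\qquad\forall y\in\R^n .
\end{equation}
Together with (b), this shows that
\begin{equation}\label{eq:summing}
\bigoplus_l[\pm y_l]\subseteq\X\quad\Rightarrow\quad\sum_l\|\GG y_l\|_\infty\le n+\eps .
\end{equation}
For a single segment, \eqref{eq:chain} and \eqref{eq:summing} give $\X\subseteq(n+\eps)\Y$. They also give the bound $\pi(\X)\le n$ quoted in Section \ref{sec:main}.

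Carry out this construction for each $\X_i$. Since $\Y_j=\GG_j^\flat\B$, by \eqref{eq:chain} every $y\in F_i^kA_{ij}\Y_j$ verifies $\|y\|_{\Y_i}\le\|\GG_iF_i^kA_{ij}\GG_j^\flat\|_\infty$. Summing gives $\gamma_i^\Y\le\tilde\alpha_i$.

For the upper bound, choose $d_{jk}\in\B$ attaining the norms in \eqref{eq:alphatilde} and set $y_{jk}=F_i^kA_{ij}\GG_j^\flat d_{jk}$. As $\Y_j\subseteq\X_j$, every finite sum of the segments $[\pm y_{jk}]$ lies in $\Z_i\subseteq\gamma_i\X_i$. By \eqref{eq:summing} and homogeneity,
\[
\tilde\alpha_i=\sum_{j,k}\|\GG_iy_{jk}\|_\infty\le(n_i+\eps)\gamma_i .
\]

\subsection{Proof of (ii)}
Let $v_l$ be the columns of $V=\GG^\flat$ and let $\FF$ describe $\X$. Set $t=\|\FF V\|_\infty>0$, and choose a row $f^T$ of $\FF$ with $\|V^Tf\|_1=t$. Take $A_{ii}=0$, $B_i=I$ and one neighbor for each $l$, with coupling matrix $v_lf^T/t$. For $K_i=0$ we have $\Z_i\subseteq t^{-1}V\B\subseteq\X$. For any stabilizing gain, the terms with $k=0$ give
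\[
\tilde\alpha_i\ge\sum_l\|\GG v_l\|_\infty\frac{\|V^Tf\|_1}t\ge\tr(\GG V)=n .
\]

\subsection{Proof of (iii)}
Index the subsystems modulo $n+1$. Take $A_{ii}=0$, $B_i=I$ and $A_{i,i+l}=e_le_l^T$ for $l\in1:n$. For $K_i=0$ we have $\Z_i=\B$, so $\gamma_i=1$.

For arbitrary matrices $\GG_i$ of full column rank let $a_{i,l}=\|\GG_ie_l\|_\infty$ and $b_{i,l}=\|(\GG_i^\flat)^Te_l\|_1$. Then $a_{i,l}b_{i,l}\ge e_l^T\GG_i^\flat\GG_ie_l=1$. Consequently $\prod_ia_{i,l}b_{i+l,l}\ge1$ for each $l$. Keeping the terms with $k=0$ and using the inequality between arithmetic and geometric means,
\[
\sum_i\tilde\alpha_i\ge\sum_{l=1}^n\sum_ia_{i,l}b_{i+l,l}\ge n(n+1).
\]
Hence $\max_i\tilde\alpha_i\ge n$.\hfill$\blacksquare$

\end{document}
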